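\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=3cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}

\title{Shortcuts for cluster extent inference: the worst-case cost of accurate true discovery proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster extent inference in neuroimaging yields a lower confidence bound for the true discovery proportion (TDP) of every region. Calculating this bound requires a minimum $k$-separator of a voxel set, where $k$ is the extent threshold. The algorithms proposed for this task give up either power or the guarantee of error control. We determine how far they can be improved in the worst case. In three dimensions, a bound that retains error control and is within $\eps$ of the exact one can be calculated with $2^{O(\theta)}$ operations per voxel, where $\theta=\eps^{-2}\log(2+\min\{k,\eps^{-3}/k\})$. Under the Gap Exponential Time Hypothesis this exponent is optimal up to a constant factor, logarithm included. This holds for every fixed $k$, and also if $k$ changes gradually with $\eps$ and stays below a small multiple of $\eps^{-3}$. For $k\geq 27\eps^{-3}$ the problem is trivial. Assuming only $\mathrm{P}\neq\mathrm{NP}$, no polynomial-time algorithm that takes $k$ as input has worst-case error below a constant multiple of $k^{-1/3}$, even for clusters of $O(k)$ voxels. The results extend to every fixed dimension $d\geq3$.
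\end{abstract}

\section{Introduction}

A brain imaging experiment produces a test statistic for each of a great many voxels, and its findings are usually reported by cluster. In cluster extent inference \citep{Friston1994}, the voxels that pass a cut-off are grouped into connected clusters, and clusters of more than $k$ voxels count as significant. By itself, significance says only that a cluster holds some signal \citep{Woo2014}.

\citet{Goeman2023} showed that the same test also says how much signal there is. Using closed testing \citep{Goeman2011}, they obtained a simultaneous lower confidence bound for the number of active voxels in every region. For a set $V$ of supra-threshold voxels the bound is $s_k(V)$, the least number of voxels whose removal leaves no cluster larger than $k$. The bound for the true discovery proportion (TDP) is $s_k(V)/|V|$.

Noting that this minimization is NP-hard on general graphs, they offered two substitutes. One is a fast shortcut that bounds $s_k(V)$ from below. It keeps error control but loses power, especially when $V$ is irregular or not much larger than $k$. The other is a heuristic that approaches $s_k(V)$ from above, and has no error guarantee. For their largest cluster at $k=72$, the two give TDPs of $26.5\%$ and $36.8\%$. This raises three questions.
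\begin{enumerate}
\item \emph{Can a fast algorithm close the gap?} Voxel sets are special graphs, so hardness for general graphs does not settle this.
\item \emph{If not, what does it cost to reduce the gap to $\eps$ while keeping error control?}
\item \emph{How does that cost depend on the extent threshold?} The researcher chooses $k$, and for a fixed physical extent $k$ grows with the image resolution.
\end{enumerate}

This paper answers the three questions for worst-case voxel sets in any fixed dimension $d\geq3$. The first answer is negative unless $\mathrm P=\mathrm{NP}$. No polynomial-time algorithm then achieves error below a constant multiple of $k^{-1/d}$ for all $k$, although $k^{-1/d}$ is the order of the largest TDP bound that the method can return. The other two answers are given by the exponent
\begin{equation}\label{eq theta}
\theta(k,\eps)=\eps^{-(d-1)}\log\big(2+\min\{k,\ \eps^{-d}/k\}\big).
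\end{equation}
We give a valid shortcut with error $\eps$ and running time $|V|\,2^{O(\theta)}$. Our main result is a matching lower bound. It assumes the Gap Exponential Time Hypothesis (Gap-ETH), and it covers thresholds that are fixed or change gradually with $\eps$, up to a small multiple of $\eps^{-d}$. The cost is therefore not monotone in $k$, as Table \ref{tbl cost} shows.

\begin{table}[ht]
\centering
\caption{Logarithm of the cost per voxel of TDP error $\eps$ for $d=3$, up to constant factors. The lower bounds in the first three rows assume Gap-ETH.}\label{tbl cost}
\begin{tabular}{ll}
\toprule
Extent threshold & Exponent\\
\midrule
$k$ fixed & $\eps^{-2}\log(2+k)$\\
$k=\lceil\eps^{-a}\rceil$, $0<a<3$ fixed & $\eps^{-2}\log(1/\eps)$\\
$k=\lceil c\eps^{-3}\rceil$, $c>0$ small and fixed & $\eps^{-2}$\\
$k\geq27\eps^{-3}$ & no calculation needed\\
\bottomrule
\end{tabular}
\end{table}

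Finding $s_k$ is known as the $k$-separator problem \citep{BenAmeur2015}, or as component order connectivity. On general graphs, \citet{Drange2016} gave exact algorithms with matching conditional lower bounds, and \citet{Lee2019} studied approximation. On planar graphs there are parameterized lower bounds \citep{Marx2022}, and the problem is NP-hard for every fixed $k$ even at maximum degree three \citep{Greilhuber2026}. For pixel sets, NP-hardness is known at $k=1$ \citep{Ebadi2022}, and \citet{Fridberg2025} found the optimal density on the full planar grid. These results do not give the cost of approximation on voxel sets.

Our algorithm applies the shifting method of \citet{Hochbaum1985} and \citet{Baker1994}. Our lower bound follows the approach to optimality of approximation schemes of \citet{Marx2007}. Its closest predecessor is the result of \citet{Kisfaludi2021} that, under Gap-ETH, the optimal exponent for the Euclidean traveling salesman problem is $\eps^{-(d-1)}$. Such arguments pass $\eps^{-(d-1)}$ wires through a cube of side $1/\eps$ \citep{Kolmogorov1967,deBerg2020}, with one bit on each wire.

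Two further difficulties arise here. The construction must work for all $k$, including thresholds far larger than the length of a wire. Moreover, to obtain the logarithm in \eqref{eq theta}, a wire that is one voxel wide must carry many bits. We store these bits in the position at which the wire is cut when $k$ is small, and in the identity of the cluster to which it belongs when $k$ is large. The next section illustrates the first mechanism.

\section{Motivating example}\label{sec example}

Take $d=3$ and $k=14$, the threshold recommended by \citet{Goeman2023}. The basic form of their shortcut is then $|V|-|V^+|/3$, where $V^+=V+\{0,1\}^3$. For a box with sides $3a-1$, $3a-1$ and $4a-1$ this equals $|V|-12a^3$. That value is exact, since we can keep $a^3$ separate boxes of size $2\times2\times3$.

For a ribbon of size $1\times2\times8a$ the formula is negative, and the refined shortcut certifies only one voxel. However, the ribbon consists of $a$ blocks of 16 voxels, and each block needs two deletions. Deleting every eighth cross-section suffices, so the exact TDP bound is $1/8$. Solving blocks separately and adding the results has recovered everything. The shortcut of Section \ref{sec algorithm} works in this way.

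To see why blocks can be hard to solve, connect two clusters of $x$ and $y$ voxels by a path of $15\nu$ voxels. At least $\nu$ deletions are needed. By Lemma \ref{lem long} below, $\nu$ deletions suffice exactly when $x+y\leq14$. A thin path thus compares two numbers over an arbitrary distance, and a block of side $1/\eps$ has room for order $\eps^{-2}$ such paths.

\section{Cluster inference and its shortcuts}

We first recall what we need from \citet{Goeman2023}, using the numbering of their arXiv version. Throughout, $d$ is fixed, $k\geq1$, logarithms are binary, and algorithms are deterministic. Voxel sets are finite and are given with their neighbor lists. Appendix \ref{sec proofs} contains all proofs.

\subsection{Voxels and separators}

Distinct voxels $v,w\in\mathbb Z^d$ are neighbors if $\|v-w\|_\infty=1$. We identify a voxel set with the graph it induces, and call it a cluster if that graph is connected. For any graph $G$, a set $R$ of vertices is a $k$-separator if all components of $G-R$ have at most $k$ vertices. The least size of a $k$-separator is $s_k(G)$. This quantity is additive over components, and does not increase when vertices are removed.

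\subsection{The TDP bound}

Let $\mathbf Z$ be the set of voxels in a mask $M$ whose statistic exceeds a cut-off $z$. Suppose that for every $W\subseteq M$ without active voxels,
\begin{equation}\label{eq calibration}
\mathrm P(\text{$W\cap\mathbf Z$ contains a cluster of more than $k$ voxels})\leq\alpha .
\end{equation}
Then, with probability at least $1-\alpha$, every $V\subseteq M$ has at least $s_k(V\cap\mathbf Z)$ active voxels \citep[Theorem 1]{Goeman2023}. The reason is that, with that probability, the active voxels in $\mathbf Z$ form a $k$-separator of $\mathbf Z$.

With $V^+=V+\{0,1\}^d$, Theorem 4 and Lemma 8 of that paper give
\begin{equation}\label{eq source}
r_k|V|-(1-r_k)|V^+\setminus V|\ \leq\ s_k(V)\ \leq\ \tilde r_k|V|,
\end{equation}
for explicit constants $r_k$ and $\tilde r_k\leq dk^{-1/d}$. The left-hand side is the basic shortcut. For $d=3$ we have $r_{14}=\tilde r_{14}=2/3$.

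\subsection{Valid shortcuts}

We call an estimate $\hat s(V)$ of $s_k(V)$ \emph{valid} if it never exceeds $s_k(V)$. Its \emph{error} is $|\hat s(V)-s_k(V)|/|V|$, measured on the TDP scale. Valid estimates inherit the confidence guarantee. If \eqref{eq calibration} is all that we assume, then overestimation on even one set can destroy that guarantee.

\begin{lemma}\label{lem valid}
Let $\hat s$ be translation invariant, with $\hat s(U)>s_k(U)$ for some $U\neq\emptyset$. Suppose that a standard normal variable exceeds $z$ with probability $\pi\leq1/(2^d+1)$. Then there is a signal-plus-noise model with standard normal noise marginals in which \eqref{eq calibration} holds, but $\hat s(V\cap\mathbf Z)$ overstates the number of active voxels in some $V$ with probability arbitrarily close to 1.
\end{lemma}

Our algorithm will therefore be valid. Our lower bounds will hold for all estimates, valid or not.

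\section{A shortcut with guaranteed accuracy}\label{sec algorithm}

We remove from $V$ a grid of hyperplanes with spacing about $d/\eps$, placed so as to contain few voxels of $V$, and solve the remaining blocks exactly. A block is solved by sweeping through it. The sweep can remember, for each voxel on its front, either the size of its component or a name for that component. These two options give the two terms of the minimum in \eqref{eq theta}.

\begin{theorem}\label{thm algorithm}
Let $d\geq2$ and $0<\eps\leq1$. A valid estimate of $s_k(V)$ with error at most $\eps$ can be calculated in time $|V|\,2^{O(\theta(k,\eps))}$. If $\eps\geq dk^{-1/d}$, the estimate $0$ already has error at most $\eps$.
\end{theorem}

The maximum of this estimate and the shortcut of \citet{Goeman2023} is again valid, so the accuracy guarantee need not cost any power.

\section{Constructing hard voxel sets}

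From now on $d\geq3$. We will translate logical formulas into graphs, and graphs into voxel sets. This section presents three tools, followed by two reductions.

\subsection{Satisfiability}

Fix constants $D$ and $\gamma>0$. An \emph{instance} is a formula $\Phi$ in conjunctive normal form with $n$ clauses, at most three literals per clause, and at most $D$ occurrences per variable. The \emph{gap problem} is to distinguish satisfiable instances from those in which every assignment violates at least $\gamma n$ clauses. For suitable $D$ and $\gamma$ it is NP-hard \citep{Papadimitriou1991,Arora1998}.

Gap-ETH \citep{Dinur2016,Manurangsi2017} asserts that, for suitable $D$, $\gamma$ and $\beta>0$, the gap problem cannot be solved in time $O(2^{\beta n})$. It is often stated for formulas with linearly many clauses; the linear-size reduction of \citet{Papadimitriou1991} converts these to bounded occurrence. Implied constants below may depend on $d$, $D$ and $\gamma$.

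\subsection{Drawing a graph with voxels}

The number of voxels is the denominator of the TDP, so we must use voxels sparingly. Our graphs will consist of groups with many \emph{internal} edges, joined by relatively few \emph{external} edges. The next lemma says that only the external edges need to be long, and that all lengths can be prescribed exactly. A \emph{tail} is a path of new vertices attached by one end to an existing vertex.

\begin{lemma}\label{lem layout}
There is a positive integer $C_0$, depending only on $d$, with the following property. Let $S$ be a graph of maximum degree at most 4, divided into $Q$ groups of at most $g$ vertices. Let $F$ divide $Q$, and let each group meet at most $g/F$ external edges. Choose an integer $h\geq C_0g^{1/(d-1)}$, and
\begin{enumerate}
\item insert between $C_0g^{1/(d-1)}$ and $h$ new vertices into each internal edge;
\item insert at least $C_0\{(Qg/F)^{1/(d-1)}+Fh\}$ new vertices into each external edge;
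\item give each vertex of $S$ a possibly empty tail of at most $h$ vertices.
\end{enumerate}
The resulting graph is isomorphic to a voxel set, which can be found in time polynomial in its size and in $Qgh$.
\end{lemma}

\subsection{Long edges}

Lengthening an edge changes $s_k$. The change is predictable if we add vertices in multiples of $k+1$.

\begin{lemma}\label{lem long}
Obtain $G'$ from $G$ by inserting a multiple of $k+1$ vertices into each of some edges, using $\nu(k+1)$ vertices in all. Then $s_k(G')\geq s_k(G)+\nu$. If $R$ is a $k$-separator of $G$ and none of these edges lies on a cycle of $G-R$, then $s_k(G')\leq|R|+\nu$.
\end{lemma}

\subsection{Hubs}

For large $k$ we need heavy objects that a separator gains nothing by cutting. A \emph{hub of weight $\mu$} is a graph with distinguished vertices, called \emph{ports}, with the following property. If $r$ vertices are deleted, and $r$ is less than the number of ports, then some remaining component has at least $\mu$ vertices and contains all but at most $r$ ports. We call such a component a \emph{core}.

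Two cores whose weights sum to more than $k$ must be separated. Hubs thus act like the terminals in reductions from vertex cover to multiway cut \citep{Garg2004}. A single port with a tail of $\lceil\mu\rceil-1$ vertices is a hub, which we call \emph{small}. The next lemma provides \emph{large} hubs, in which many ports share the same weight.

\begin{lemma}\label{lem hub}
For every $j$ one can construct in polynomial time a graph $B_j$ with $O(j)$ vertices and maximum degree at most 3, having $j$ inputs and $j$ outputs of degree 1, such that the following holds. Let $1\leq p\leq j/3$. Subdivide the edges in any way, give each output a tail of $\lceil\mu/(j-p)\rceil$ vertices, and choose at most $p$ inputs as ports. The result is a hub of weight $\mu$.
\end{lemma}

\subsection{Two reductions}

The first reduction is of a standard type, with one bit per wire. It is sufficient when $k$ is bounded.

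\begin{lemma}\label{lem simple}
From an instance $\Phi$ one can construct, in time polynomial in $n$ and $k$, an integer $b$ and a voxel set $V$ with $|V|=O(n(k+n^{1/(d-1)}))$, with the following properties. If $\Phi$ is satisfiable, then $s_k(V)=b$. In all cases $s_k(V)\geq b$, and some assignment violates only $O(s_k(V)-b)$ clauses.
\end{lemma}

The second reduction is the heart of the paper. It encodes order $\lambda L^{d-1}$ clauses in $O(L^d)$ voxels by sending $\lambda$ bits along each wire.

\begin{lemma}\label{lem main}
There are constants $c_1>0$ and $\sigma_0$, a power of 2, with the following property. Let $k$, $L$ and $\lambda$ be positive integers such that $\sigma=2^\lambda$ satisfies
\begin{equation}\label{eq sigma}
\sigma\geq\sigma_0,\qquad \sigma^{25d}\leq\min\{k,L^d/k\}.
\end{equation}
Put $N=\lfloor c_1L^{d-1}\rfloor$ and $t=\max\{1,\lfloor k/(20L)\rfloor\}$. From an instance $\Phi$ with $n\leq\lambda N$ one can construct $2^{O(N/t)}$ pairs $(V,b)$, each in time polynomial in $L$ and with $|V|=O(NL)$, such that:
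\begin{enumerate}
\item if $\Phi$ is satisfiable, then $s_k(V)=b$ for some pair;
\item for every pair, $s_k(V)\geq b$, and some assignment violates only $O(\lambda(s_k(V)-b))$ clauses.
\end{enumerate}
\end{lemma}

The idea is as follows. We divide the clauses into groups, each with its own copies of the variables. Two groups compare their copies in words of $\lambda$ bits. At each end of a wire, a local formula decodes the word and leaves the wire attached to a hub that represents its value. This decoding takes many edges, but by Lemma \ref{lem layout} they can be short.

If $k$ is at most of order $L$, the value is expressed in the weight of the hub, and the wire compares weights as in Section \ref{sec example}. For larger $k$ there are too few voxels to give each wire hubs of its own. We then let $t$ wires share a pair of hubs, and link the two hubs to each other. A wire whose ends disagree connects three hubs, which is one too many. The separator can avoid this by cutting the links, but each hub has room for only $O(t)$ wires, so every disagreement still has a constant price.

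\section{The limits of shortcuts}

\subsection{Polynomial time}

We start with the consequences that need only $\mathrm P\neq\mathrm{NP}$.

\begin{theorem}\label{thm np}
Let $d\geq3$. For every fixed $k\geq1$, calculating $s_k(V)$ is NP-hard. Moreover, there are $c,C>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm estimates $s_k(V)$ with error at most $ck^{-1/d}$ for all $k$ and all clusters $V$ with $|V|\leq Ck$.
\end{theorem}

By \eqref{eq source}, every nonnegative valid estimate has error at most $dk^{-1/d}$. In the worst case over $k$ and $V$, polynomial-time computation therefore improves on reporting zero by no more than a constant factor. \citet{Goeman2023} expected their shortcut to be weakest for irregular clusters with small $|V|/k$. Theorem \ref{thm np} shows that, with $|V|/k$ bounded by a large constant, such clusters are difficult for every efficient method.

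\subsection{The optimal exponent}

We now let $\eps=1/m$ and allow $k$ to depend on $m$. Call a sequence $k(m)$ of positive integers \emph{gradual} if it is computable in time polynomial in $m$, and $1/2\leq k(m+1)/k(m)\leq2$ for all large $m$. Constant sequences are gradual, and so is $\lceil cm^a\rceil$ for rational $a,c>0$. The following theorem is our main result.

\begin{theorem}\label{thm main}
Let $d\geq3$ and assume Gap-ETH. There is a constant $c>0$ such that the following holds for every gradual sequence with $k(m)\leq cm^d$ for all large $m$, and for every constant $a$. No algorithm estimates $s_{k(m)}(V)$ with error at most $1/m$, for all $m$ and $V$, in time
\[
O\big(|V|^a\,2^{c\,\theta(k(m),1/m)}\big).
\]
\end{theorem}

The algorithm may be designed for one particular sequence, and $c$ does not depend on the sequence. In the range of Theorem \ref{thm main}, the exponent in Theorem \ref{thm algorithm} can thus be improved only by a constant factor.

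\subsection{Fixed thresholds}

For a fixed threshold we can also ask what accuracy a given running time buys.

\begin{theorem}\label{thm fixed}
Let $d\geq3$, fix $k\geq1$ and $a\geq2$, and put
\[
\eps^*(V)=\Big(\frac{\log(2+k)}{a\log|V|}\Big)^{1/(d-1)}.
\]
Some valid estimate with running time $O(|V|^a)$ has error at most $C\eps^*(V)$ for all large $V$. Under Gap-ETH, no estimate with that running time has error at most $c\eps^*(V)$ for all large $V$. Here $c,C>0$ do not depend on $k$ or $a$.
\end{theorem}

For $d=3$ and $k=14$ this places the existing shortcut in two ways. Its error on long ribbons tends to $1/8$, whereas the best worst-case error in polynomial time is, under Gap-ETH, of order $(\log|V|)^{-1/2}$. On the other hand, by \eqref{eq source} it loses at most $|V^+\setminus V|/3$ voxels, a multiple of the surface of $V$. Since $|V^+\setminus V|\leq7|V|$, Gap-ETH implies that no polynomial-time method improves this surface guarantee by more than a factor of order $(\log|V|)^{1/2}$.

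\section{Discussion}

We have determined, under Gap-ETH and up to a constant factor in the exponent, the worst-case cost of approximating the TDP bound of cluster extent inference in dimension three and higher. The gap between valid and accurate algorithms can be made as small as desired in time linear in the number of voxels, but the cost per voxel is exponential in $\theta(k,\eps)$. Insisting on validity does not raise the order of this exponent, since the lower bounds also apply to estimates that may overshoot.

These are asymptotic worst-case results, and the constants are far from practical. The hard sets consist of thin strands and do not resemble the clusters of a smooth image. They do not show that the heuristic of \citet{Goeman2023} is inaccurate on typical data. They do show that a much better accuracy guarantee has to use assumptions on cluster shape, or be verified case by case. Nor do they limit other TDP methods that use more about the noise than \eqref{eq calibration}.

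The planar case remains open. Theorem \ref{thm algorithm} holds for $d=2$, but Lemma \ref{lem layout} needs a third dimension to let strands pass each other. We do not know whether \eqref{eq theta} is optimal for $d=2$.

\appendix
\section{Proofs of Theorems and Lemmas}\label{sec proofs}

\subsection{Proof of Lemma \ref{lem valid}}

Let $R$ be a minimum $k$-separator of $U$. Put $U\setminus R$ in class 0, and divide $R$ into classes $1,\ldots,2^d$ by the parities of the coordinates. No class contains a cluster of more than $k$ voxels. Let the mask consist of translates $U_0,\ldots,U_{J-1}$ of $U$ that are far apart, where $J=\lceil1/\pi\rceil$.

Draw $\boldsymbol\omega$ uniformly from $[0,1)$. At a voxel of class $i$ in $U_j$, let the noise be the upper $\mathbf x$-quantile of the standard normal distribution, where $\mathbf x=\boldsymbol\omega-(i+j)\pi \bmod 1$. It exceeds $z$ exactly when $\mathbf x<\pi$. Since $(2^d+1)\pi\leq1$, this happens for at most one class per translate. The probability in \eqref{eq calibration} is therefore zero. Also, class 0 always exceeds $z$ in some translate.

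Add a signal $\mu$ on the translates of $R$, and no signal elsewhere. As $\mu\to\infty$, the probability that $U_j\subseteq\mathbf Z$ for some $j$ tends to 1. That set has $|R|<\hat s(U_j)$ active voxels. \qed

\subsection{Proof of Theorem \ref{thm algorithm}}

The last statement follows from \eqref{eq source}. Let $w=\lceil d/\eps\rceil$. For $0\leq i<w$, let $X_i$ contain the voxels of $V$ with some coordinate congruent to $i$ modulo $w$. Each voxel is in at most $d$ of these sets, so the smallest, $X$, has at most $\eps|V|$ voxels. We have
\[
s_k(V\setminus X)\leq s_k(V)\leq s_k(V\setminus X)+|X|,
\]
and we return $s_k(V\setminus X)$. Every component of $V\setminus X$ lies in a cube of side $w$, so it suffices to solve one such cube in time $2^{O(\theta)}$. We may assume $k<w^d$, since otherwise the answer is 0.

Visit the positions of the cube in lexicographic order, deciding for each voxel whether to keep it. Only the last $2w^{d-1}$ visited positions, the \emph{front}, can have unvisited neighbors. We use dynamic programming, storing the least number of deletions for each state.

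Suppose first that $k<w^{3/2}$. The state records which front voxels are kept, which of them are connected through kept visited voxels, and the sizes of their components. This determines the effect of the next decision, and we discard states with a size above $k$. To encode a state, give for each kept front voxel the size of its component and its offset from the first front voxel of that component. Offsets have norm less than $k$. There are thus at most $(1+k(2k)^d)^{2w^{d-1}}$ states. Since $w^d/k\geq k^{1/3}$, this is $2^{O(\theta)}$.

Suppose next that $k\geq w^{3/2}$. Put the components left by a separator into separate bins, and merge bins as long as two have total size at most $k$. At most one final bin has size at most $k/2$, so there are at most $q=\lceil2w^d/k\rceil$ bins. Hence a set is a $k$-separator exactly when the kept voxels can be given $q$ colors so that neighbors have equal colors and no color is used more than $k$ times. The state records the colors on the front and the count of each color. There are at most $(q+1)^{2w^{d-1}}(k+1)^q$ states. We have $q\log(k+1)=O(w^{d-3/2}\log w)=O(w^{d-1})$ and $w^d/k\leq k^d$, so this is again $2^{O(\theta)}$.

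In both cases the running time is polynomial in $w$ and the number of states. \qed

\subsection{Proof of Lemma \ref{lem layout}}

Call the last coordinate the height, and call the points of $(6\mathbb Z)^{d-1}$ \emph{slots}. Two slots are adjacent if they differ by $6e_i$ for a unit vector $e_i$. Distances are in the maximum norm. A \emph{strand} has one voxel at each height in an interval, and moves horizontally by at most 1 per step. It induces a path. Two strands that stay at horizontal distance at least 3 contain no neighboring voxels. We use three operations.

\emph{Routing.} Every permutation of a cube of $w^{d-1}$ slots is a product of $O(w)$ rounds of disjoint swaps of adjacent slots \citep{Alon1994}. We swap $x$ and $x+6e_i$ in 12 steps. Choose another horizontal direction $e_j$, which exists because $d\geq3$. The strand at $x$ first moves to $x+3e_j$. Then it moves by $6e_i$ while the other strand moves by $-6e_i$. Finally it moves by $-3e_j$.

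The two strands stay at distance at least 3. They remain in the segment between the two slots, enlarged by adding $[0,3]^{d-1}$. The segments of different swaps and the idle slots are at least 6 apart, so all strands stay at distance at least 3. Strands in the cube can therefore be sent to any distinct slots of it within height $O(w)$.

\emph{Creating a vertex.} Take a $2\times2$ block of slots in the first two coordinates. Place the vertex at its center, with its tail straight below it. For each incident edge, send a strand diagonally upward to a different slot of the block, in three steps. Voxels of different strands differ by at least 2 in a horizontal coordinate, and the tail is at least 2 lower than the strands. No unwanted neighbors arise.

\emph{Closing an edge.} Take two strands in slots that differ by $6e_1$. Using the first coordinate and the height, write their last voxels as $(0,0)$ and $(6,0)$. Join them by one of the sequences
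\[
(1,1),(2,2),(3,3),(4,2),(5,1)\qquad\text{or}\qquad(0,1),(1,2),(2,3),(3,3),(4,2),(5,1).
\]
Either gives an induced path. By first extending both strands vertically, we can add any prescribed number of voxels that is at least 5.

We now stack $F$ groups in a \emph{tower}, one group per floor. Its base is a cube of slots of even side $O(g^{1/(d-1)})$, divided into at least $2g$ blocks. Of these, $g$ are work blocks, and the other slots are for parking. On each floor, we first create the vertices of the group in the work blocks, $h+2$ above the start of the floor. We then route the two strands of each internal edge to a pair of work slots differing by $6e_1$. There are $2g$ disjoint such pairs and at most $2g$ internal edges. The same routing sends the strands of external edges, including those from lower floors, to parking slots. There are at most $g$ such strands. Finally we close the internal edges at their prescribed lengths, while the parked strands rise vertically. This is possible if $C_0$ is large enough. Each floor has height $O(h)$ and leaves the work slots empty.

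Place the $Q/F$ towers on disjoint subcubes of a cube of slots of even side $O((Qg/F)^{1/(d-1)})$. Extend the remaining strands to a common height $O(Fh)$, and route the two strands of each external edge to slots differing by $6e_1$. Each such edge now has $O((Qg/F)^{1/(d-1)}+Fh)$ voxels. For large enough $C_0$ it can be closed at its prescribed length. \qed

\subsection{Proof of Lemma \ref{lem long}}

Consider first the insertion of $k+1$ vertices $w_1,\ldots,w_{k+1}$ into one edge $uv$, numbered from $u$. A $k$-separator $R'$ of $G'$ contains at least one of them. If it contains two or more, replacing them by $u$ gives a $k$-separator of $G$ of size at most $|R'|-1$. If it contains exactly one, we omit that one. This clearly gives a $k$-separator of $G$ if $u$ or $v$ is in $R'$. Otherwise, the components of $u$ and $v$ in $G'-R'$ have at most $2k$ vertices together, of which $k$ are new, so joining their old vertices is harmless. Thus $s_k(G')\geq s_k(G)+1$.

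Conversely, let $R$ be as in the lemma. Let $x$ and $y$ be the sizes of the components of $u$ and $v$ in $G-R$ without the edge $uv$, taking size 0 for a deleted vertex. By the assumption on cycles, $x+y\leq k$. Deleting $R$ and $w_{k+1-x}$ leaves components of sizes $k$ and $x+y$ on the two sides. The new path is broken, so none of its edges is on a surviving cycle, and no new cycle survives. Both statements follow by induction on $\nu$. \qed

\subsection{Proof of Lemma \ref{lem hub}}

A superconcentrator has $j$ inputs and $j$ outputs, such that any equally large sets of inputs and outputs are joined by that many vertex-disjoint paths. Superconcentrators with $O(j)$ edges exist \citep{Valiant1976} and can be constructed in polynomial time \citep{Gabber1981}. Ignore edge directions, and attach a new leaf to each input and output to take over its role. Replace every other vertex by a path with one vertex per incident edge. This preserves the disjoint paths and gives $B_j$. Subdivision preserves them too.

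Delete fewer than $p$ vertices, of which $r$ are outside the tails. Then $j>3r$. Let $U$ be a union of remaining components. If $U$ has more than $r$ outputs, it has at least $j-r$ inputs. Indeed, otherwise there are $r+1$ disjoint paths from inputs outside $U$ to outputs in $U$, and each contains a deleted vertex. The same argument with inputs and outputs exchanged then shows that $U$ has at least $j-r>2r$ outputs.

More than $r$ outputs survive. If every component had at most $r$ of them, adding components one by one would give a union with between $r+1$ and $2r$ outputs, which we have excluded. Some component therefore has more than $r$ outputs, and hence at least $j-r$ inputs and $j-r$ outputs. Fewer than $p-r$ tails are damaged, so this component contains at least $j-p$ complete tails. It is a core. \qed

\subsection{Proof of Lemma \ref{lem simple}}

We use a standard translation of a formula $\Psi$ in conjunctive normal form, with clauses of any length, into a graph $H$.

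A variable with $j$ occurrences gets a cycle of length $2j+2$, with vertices marked alternately true and false. This gadget has \emph{capacity} $j+1$. A clause with $w$ literals gets cliques $\{l_i^-,l_i,l_i^+\}$ for $1\leq i\leq w$, with $l_1^-$ and $l_w^+$ omitted, and edges $l_i^+l_{i+1}^-$. This gadget has capacity $w$. Each $l_i$ is joined to a vertex of its variable's cycle whose mark makes the $i$th literal false. Different occurrences use different cycle vertices.

The graph $H$ has maximum degree at most 3, and its size is linear in the length of $\Psi$. Let $b_H$ be $|H|$ minus the sum of the capacities. Given an independent set $I$, call a gadget \emph{faulty} if it has fewer vertices in $I$ than its capacity.

\begin{lemma}\label{lem formula}
\begin{enumerate}
\item A satisfying assignment gives an independent set $I$ with $|H|-|I|=b_H$. In each variable cycle, $I$ contains exactly the vertices marked with the value of the variable.
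\item For any independent set $I$, the number of faulty gadgets is at most $|H|-|I|-b_H$. In the cycle of a non-faulty variable, $I$ consists of all vertices of one mark, which we call its value. A non-faulty clause with no faulty variables is satisfied by these values.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, choose a true literal $i$ in each clause, and take $l_1^+,\ldots,l_{i-1}^+,l_i,l_{i+1}^-,\ldots,l_w^-$. For the second part, no gadget holds more vertices of $I$ than its capacity, and an even cycle has just two maximum independent sets. In a non-faulty clause, $I$ meets all $w$ cliques. The vertices $l_i^\pm$ are covered by $w-1$ edges, so $I$ contains some $l_i$. Its neighbor in the variable cycle is not in $I$, so that literal is true.
\end{proof}

To prove Lemma \ref{lem simple}, take $\Psi=\Phi$. Obtain $G$ from $H$ by giving each vertex a tail of $k-1$ vertices. Insert into each edge of $H$ the least multiple $h$ of $k+1$ that is at least $C_0|H|^{1/(d-1)}$. Lemma \ref{lem layout}, with $Q=F=1$ and $g=|H|$, gives a voxel set $V$ of the stated size. Put $b=b_H+\nu$, with $\nu$ as in Lemma \ref{lem long}.

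If $\Phi$ is satisfiable, delete the vertices of $H$ outside the set $I$ of Lemma \ref{lem formula}. What remains of $G$ consists of paths of at most $k$ vertices, so $s_k(V)\leq b$ by Lemma \ref{lem long}.

Conversely, take a minimum $k$-separator of $G$. Let $I$ contain the vertices of $H$ that survive together with their entire tails. Since $2k>k$, this set is independent. Moreover, $|H|-|I|\leq s_k(G)\leq s_k(V)-\nu$. At most $s_k(V)-b$ gadgets are therefore faulty, and each affects at most $D$ clauses. \qed

\subsection{Proof of Lemma \ref{lem main}}

Implied constants in this proof do not depend on $c_1$ or $\sigma$. We choose $c_1$ in Step 3, and then take $\sigma_0$ large enough for all inequalities below. Put
\[
Q=\sigma^{12d},\qquad u=N/Q,\qquad p=\sigma^2t,\qquad \delta=\frac{k}{40\sigma},\qquad \ell=\lfloor L/\sigma^{11}\rfloor .
\]
By \eqref{eq sigma} we have $L\geq\sigma^{50}$ and $L^{d-1}/t\geq\min\{L^{d-1},L^d/k\}\geq\sigma^{25d}$. Together with the definition of $t$, this gives
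\begin{equation}\label{eq counts}
Q\sigma t\leq u,\qquad k/t\leq40L .
\end{equation}
We distinguish three cases:
\[
\text{(A)}\ \ k\leq L/\sigma^5,\qquad\text{(B)}\ \ L/\sigma^5<k<20L,\qquad\text{(C)}\ \ k\geq20L .
\]
In cases A and B we have $t=1$. In cases B and C we have
\begin{equation}\label{eq light}
k/t>L/\sigma^5,\qquad\text{and hence}\qquad t\ell\leq k/\sigma^6 .
\end{equation}

\paragraph{Step 1: the formula.} Divide the clauses of $\Phi$ into $Q$ groups of at most $2\lambda u$ clauses. Give each group its own copies of the variables it uses. For each pair of groups, divide their common variables into \emph{words} of $\lambda$ variables, padding the last word by repeating one of its variables. Each group takes part in $O(u+Q)=O(u)$ words. Read in binary, a group's copy of a word has a value in $\{0,\ldots,\sigma-1\}$.

Each word gets two \emph{wires}, one in each direction, so that a wire has a sending and a receiving group. Collect wires with the same sender and receiver into as few \emph{cables} of at most $\sigma t$ wires as possible. By \eqref{eq counts}, each group meets $O(u/(\sigma t)+Q)=O(u/(\sigma t))$ cables.

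Each cable has $2\sigma$ \emph{channels}, with labels $x_1\leq\cdots\leq x_{2\sigma}$ in $\{0,\ldots,\sigma-1\}$. There are $\binom{3\sigma-1}{2\sigma}\leq8^\sigma$ labelings per cable, and so $2^{O(N/t)}$ in total. We construct one pair $(V,b)$ for each labeling.

The formula $\Psi$ contains the clauses of all groups, written in their own copies of the variables. At each end of each wire we add new variables $y_1,\ldots,y_{2\sigma}$, one per channel, and the clause $y_1\vee\cdots\vee y_{2\sigma}$. For each $i$ we also add $\lambda$ two-literal clauses, stating that $y_i$ implies that the word has value $x_i$ at this end.

Let $H$ be the graph of $\Psi$. It has $O(\sigma\lambda u)$ vertices per group, and no edges between groups. In the cycle of each $y_i$, choose a vertex of degree 2 marked true, and call it a \emph{switch}. The other vertices of $H$ are \emph{ordinary}. No two switches are adjacent.

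\paragraph{Step 2: the graph.} Every vertex of $H$ becomes a port of a hub. For an ordinary vertex, the hub has weight $3k/4$. For a switch of a channel with label $x$, it has the following weight.
\[
\begin{array}{lcc}
\toprule
&\text{sending end}&\text{receiving end}\\
\midrule
\text{cases A and B}&k/2+(4x-1)\delta&k/2-(4x+1)\delta\\
\text{case C}&2k/5&2k/5\\
\bottomrule
\end{array}
\]
All weights lie between $2k/5$ and $3k/4$.

In case A, each vertex has its own small hub. In cases B and C we use large hubs with $j=160C_0\sigma^2p$. Color the ordinary vertices properly with four colors. Within each group, divide each color class into as few sets of at most $p$ vertices as possible, and give each set one hub. For each end of each cable, give each channel one hub, whose ports are the at most $\sigma t$ switches of that channel at that end. In case C, the two hubs of a channel each get $t$ further ports, which are joined in pairs by $t$ edges called \emph{links}. No hub has more than $p$ ports, and there are $O(u/t)$ large hubs per group.

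At each end of each wire, add a path of $2\sigma$ vertices, and join its $i$th vertex to the switch of $y_i$. Connect the first vertices of the two paths by an edge, the \emph{trunk} of the wire.

Let $S$ be the graph constructed so far, without tails or subdivisions. Its maximum degree is at most 4. Its external edges are the trunks and links. We obtain $G$ by adding the tails and inserting vertices into edges, and $G'$ by further insertions, as follows. Here $[x]$ is the least multiple of $k+1$ that is at least $x$.
\[
\begin{array}{lcccc}
\toprule
&\multicolumn{2}{c}{\text{inserted in }G}&\multicolumn{2}{c}{\text{total inserted in }G'}\\
&\text{internal}&\text{external}&\text{internal}&\text{external}\\
\midrule
\text{case A}&0&0&[\ell]&[L]\\
\text{case B}&\ell&0&\ell&[L]\\
\text{case C}&\ell&L&\ell&L\\
\bottomrule
\end{array}
\]
Thus $G'$ arises from $G$ as in Lemma \ref{lem long}, with $\nu=0$ in case C. Put $b=b_H+\nu$.

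The vertices of $G$ outside the hubs are partitioned into \emph{connectors}. An edge of $H$ or a link has as its connector the possibly empty set of vertices inserted into it. The connector of a wire is the tree formed by its two paths, its trunk and its edges to the switches, including inserted vertices but excluding the switches themselves.

\paragraph{Step 3: the voxel set.} Each group of $S$ has $O(\sigma\lambda u+ju/t)=O(\sigma^4u)$ vertices and meets $O(u)$ external edges. In Lemma \ref{lem layout} we may therefore take
\[
F=\sigma^4,\qquad g=\sigma^4\lceil C_1u\rceil,\qquad h=\lfloor L/(2C_0\sigma^4)\rfloor,
\]
for a constant $C_1\geq1$. Choose $c_1$ so that $C_0(2C_1c_1)^{1/(d-1)}\leq1/2$. Then
\[
C_0\{(Qg/F)^{1/(d-1)}+Fh\}\leq L,\qquad
C_0g^{1/(d-1)}\leq\frac L2\,\sigma^{(4-12d)/(d-1)}\leq\frac{L}{2\sigma^{12}}\leq\ell\leq h .
\]
All edges of $G'$ are thus long enough. In case A, tails and internal edges have at most $\ell+k\leq2L/\sigma^5\leq h$ new vertices. In cases B and C, $k/j$ is large by \eqref{eq light}, so a tail has
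\[
\lceil\mu/(j-p)\rceil\leq k/j\leq L/(4C_0\sigma^4)\leq h
\]
vertices, where we used $\mu\leq3k/4$ and \eqref{eq counts}.

Hence $G'$ is isomorphic to a voxel set $V$. The $O(\sigma^4N)$ vertices and internal edges of $S$ each account for $O(h)$ voxels. The $O(N)$ external edges each account for at most $21L$. It follows that $|V|=O(NL)$.

\paragraph{Step 4: from an assignment to a separator.} Take a satisfying assignment of $\Phi$. If a cable has $n_x$ wires whose word has value $x$, then $\sum_x\lceil n_x/t\rceil\leq2\sigma$. For some labeling we can therefore assign each wire to a channel labeled with its value, with at most $t$ wires per channel. At both ends of a wire, make $y_i$ true only for its assigned channel. This satisfies $\Psi$. Let $R$ consist of the $b_H$ vertices of $H$ outside the independent set of Lemma \ref{lem formula}.

Every edge of $H$ has an end in $R$. Every wire keeps just two switches, both of its assigned channel. A component of $G-R$ therefore meets at most one hub, or else one sending and one receiving hub of the same channel. It contains at most $t$ wires.

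In cases B and C, by \eqref{eq light}, a hub of weight $\mu$ has at most
\[
j\{\mu/(j-p)+1\}+O(j\ell)=\mu+O(k/\sigma^2)
\]
vertices. The edges of $H$ add $O(p\ell)$ vertices to a component. Its wires add $O(\sigma t\ell)$, not counting vertices inserted into trunks. Both numbers are $O(k/\sigma^2)$. In case A, a hub has $\lceil\mu\rceil$ vertices and a wire has $4\sigma=O(k/\sigma^2)$. Up to a term $O(k/\sigma^2)$, the size of a component is thus at most
\[
\begin{cases}
3k/4&\text{if it meets at most one hub,}\\
k-2\delta&\text{if it meets two hubs, in cases A and B,}\\
4k/5+2tL\leq9k/10&\text{if it meets two hubs, in case C.}
\end{cases}
\]
Since $2\delta=k/(20\sigma)$, the set $R$ is a $k$-separator of $G$ for large $\sigma_0$.

In case A, $G-R$ is a forest. In case B, each trunk is the only external edge in its component, so it lies on no cycle. Lemma \ref{lem long} gives $s_k(V)\leq b$ in all three cases.

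\paragraph{Step 5: from a separator to an assignment.} Fix any labeling and a minimum $k$-separator $R$ of $G$. Put $\rho=|R|-b_H$. By Lemma \ref{lem long}, $\rho\leq s_k(V)-b$.

In each hub that has fewer vertices in $R$ than ports, choose a core. Call a port \emph{live} if it is in a chosen core, and call a connector \emph{broken} if it meets $R$. Each hub has at least as many vertices in $R$ as it has non-live ports. Hence
\[
|R|\geq\#\{\text{non-live ports}\}+\#\{\text{broken connectors}\}.
\]
The ends of an edge of $H$ are in different hubs, and at least one end is ordinary. The two weights sum to at least $3k/4+2k/5>k$. An edge of $H$ with two live ends is therefore broken. Remove one end of each such edge from the live vertices of $H$, to get an independent set $I$. Call a link \emph{bad} if it is broken or has a non-live end. The ports of links are not in $H$, and each belongs to one link. The last display and Lemma \ref{lem formula} thus give
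\begin{equation}\label{eq excess}
\rho\geq\#\{\text{faulty gadgets}\}+\#\{\text{broken wires}\}+\#\{\text{bad links}\}.
\end{equation}
In particular $s_k(V)\geq b$, which together with Step 4 proves the first statement.

A wire \emph{uses} the gadgets of its variables $y_i$, of their clauses, and of the copies of its word at both ends. Call it \emph{spoiled} if it is broken or uses a faulty gadget. Each gadget is used by at most $2D$ wires, so $O(\rho)$ wires are spoiled.

Consider an unspoiled wire. By Lemma \ref{lem formula}, some $y_i$ is true at its sending end, and some $y_{i'}$ at its receiving end. The word has the values $x_i$ and $x_{i'}$ at these ends. Both switches are in $I$, so the wire connects their cores in $G-R$. Call the wire \emph{wrong} if $x_i>x_{i'}$.

In cases A and B no wire is wrong, since the two cores would have at least
\[
k+\{4(x_i-x_{i'})-2\}\delta>k
\]
vertices. In case C a wrong wire has $i\neq i'$. If some link of channel $i$ were not bad, the component of the wire would also contain the receiving core of channel $i$. It would then have at least $6k/5$ vertices. So all $t$ links of channel $i$ are bad. By \eqref{eq excess} there are at most $\rho/t$ such channels. Each unbroken wire has at least $L$ vertices, so at most $k/L\leq40t$ of them are in the component of any one sending core. At most $40\rho$ wires are therefore wrong.

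If neither wire of a word is spoiled or wrong, the two copies of the word have equal values. Call a variable of $\Phi$ \emph{good} if none of its copies is faulty and none of its words has a spoiled or wrong wire. All copies of a good variable agree, and all but $O(\lambda\rho)$ variables are good. Give the good variables their common values, and the others arbitrary values. By Lemma \ref{lem formula}, every non-faulty clause of $\Phi$ with only good variables is satisfied. This leaves $O(\lambda\rho)$ clauses. \qed

\subsection{Proof of Theorem \ref{thm np}}

In Lemma \ref{lem simple}, $s_k(V)=b$ exactly when $\Phi$ is satisfiable. This proves the first statement.

For the second, take $\sigma=\sigma_0$ in Lemma \ref{lem main}. Given $\Phi$, let $L$ be the least multiple of $\sigma_0^{50}$ for which $N\geq n$, and let $k=L^d/\sigma_0^{25d}$. Then \eqref{eq sigma} holds, and $n$, $N$, $t$ and $L^{d-1}$ are all of the same order. We obtain $O(1)$ pairs $(V,b)$ in polynomial time, each with $|V|\leq Ck$ for a constant $C$.

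If $\Phi$ is satisfiable, some pair has $s_k(V)=b$. If every assignment violates $\gamma n$ clauses, all pairs have $s_k(V)\geq b+c'k^{1-1/d}$, for a constant $c'>0$. Apply the supposed algorithm to each component of $V$ and add the results. This estimates $s_k(V)$ to within $cCk^{1-1/d}$. For $c<c'/(2C)$ it solves the gap problem. \qed

\subsection{Proof of Theorem \ref{thm main}}

We choose a large integer $\lambda_0\geq\log\sigma_0$, then a small $c_2>0$, and then a small $c>0$. For each large $m$ put $k=k(m)$ and
\[
L=\lfloor c_2m\rfloor,\quad N=\lfloor c_1L^{d-1}\rfloor,\quad
\lambda=\max\Big\{\lambda_0,\Big\lfloor\frac{\log\min\{k,L^d/k\}}{25d}\Big\rfloor\Big\},\quad n_m=\lambda N .
\]
If $c$ is small enough, $k\leq cm^d$ implies $L^d/k\geq2^{25d\lambda_0}$. Then either \eqref{eq sigma} holds, or $k<2^{25d\lambda_0}$ and $\lambda=\lambda_0$.

Since the sequence is gradual, $\lambda$ eventually changes by at most 1 when $m$ increases by 1. Thus $n_{m+1}\leq3n_m$ for large $m$, and $n_m\to\infty$. Given an instance with sufficiently large $n$, we can therefore find in polynomial time an $m$ with $n\leq n_m\leq3n$. Apply Lemma \ref{lem main} if \eqref{eq sigma} holds, and Lemma \ref{lem simple} otherwise.

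In both situations we obtain $2^{O(N)}$ pairs. As $N\leq3n/\lambda_0$, we can choose $\lambda_0$ so that there are at most $2^{\beta n/3}$. Each has $|V|\leq C_2NL$, where $C_2$ may depend on $\lambda_0$ but not on $c_2$. If $\Phi$ is satisfiable, some pair has $s_k(V)=b$. If every assignment violates $\gamma n$ clauses, then all pairs satisfy
\[
s_k(V)-b\geq\frac{\gamma n}{C_3\lambda}\geq\frac{\gamma N}{3C_3},
\]
where $C_3$ is a constant from the two lemmas.

An algorithm with error $1/m$ estimates $s_k(V)$ to within $|V|/m\leq C_2c_2N$. Choose $c_2<\gamma/(6C_2C_3)$. Running the algorithm on all pairs then solves the gap problem.

Finally, $\theta(k,1/m)\leq C_4n_m\leq3C_4n$ for large $m$, where $C_4$ depends on $c_2$ but not on $c$ or the sequence. With the running time in the theorem, the total time would be $n^{O(1)}2^{\beta n/3+3cC_4n}$. For $c\leq\beta/(9C_4)$ this is $O(2^{\beta n})$, contradicting Gap-ETH. \qed

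\subsection{Proof of Theorem \ref{thm fixed}}

With $\eps=C\eps^*(V)$ we have $\theta(k,\eps)\leq C^{1-d}a\log|V|$. For large enough $C$, Theorem \ref{thm algorithm} takes time $O(|V|^{1+a/2})=O(|V|^a)$.

For the lower bound, let $c_0$ be the constant of Theorem \ref{thm main}, and put $c=c_0^{1/(d-1)}$. Suppose that an algorithm with running time $O(|V|^a)$ has error at most $c\eps^*(V)$ for all large $V$. For large $m$ we have $\theta=\theta(k,1/m)=m^{d-1}\log(2+k)$. Given $V\neq\emptyset$, let $V'$ consist of $\lceil2^{c_0\theta/a}\rceil$ translates of $V$ with no neighbors between them. Then $s_k(V')/|V'|=s_k(V)/|V|$. Also $a\log|V'|\geq c_0\theta$, so $c\eps^*(V')\leq1/m$.

Running the algorithm on $V'$ therefore estimates $s_k(V)$ with error at most $1/m$, in time $O(|V|^a2^{c_0\theta})$. The finitely many small $m$ are handled by using one larger value. This contradicts Theorem \ref{thm main} for the constant sequence $k$. \qed

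\end{document}
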